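# Gap-Dependent Complexity of Linear Contextual Bandits: The Price of Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the instance-dependent theory of contextual bandits, the eluder-dimension upper bound allows each context to depend on the past, whereas the accompanying lower bounds fix the contexts in advance. Does the difference matter? We settle this question for $d$-dimensional linear rewards. With $A$ actions, horizon $T$, gap $\Delta$ and $k=\min\{A,d\}$, the optimal regret against adaptive contexts is

$$\min\Big\{k^{1/4}\sqrt{dT},\ \ (kd^2T/\Delta)^{1/3},\ \ d^2/\Delta\Big\}$$

up to logarithmic factors. Against oblivious contexts it is $\min\{\sqrt{dT},d/\Delta\}$. Adaptivity therefore costs a factor of $d$ even with two actions, where it leaves the worst-case regret unchanged. The cube-root term shows that taking the better of the worst-case rate and the logarithmic rate is polynomially suboptimal. A single algorithm attains all three terms without knowing the gap.

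## 1 Introduction

How much must a learner explore when the situations it faces depend on the outcomes it has already seen? Such dependence is common in contextual bandit applications. A patient's covariates reflect earlier treatments, and a user's profile reflects earlier clicks.

Foster, Rakhlin, Simchi-Levi and Xu (2020) studied when a gap $\Delta$ between the best and second-best action permits logarithmic regret. For adversarial contexts and a value function class $\mathcal F$ with eluder dimension $\mathfrak e$, they prove an upper bound of order $\mathfrak e\log|\mathcal F|/\Delta$ (their Proposition 2.4). Their lower bound is of order $\mathfrak e/\Delta$, for a weak variant of $\mathfrak e$ (their Theorem 2.9). For linear classes, with metric entropy in place of $\log|\mathcal F|$, these scale as $d^2/\Delta$ and $d/\Delta$.

The two results concern different adversaries. The upper bound holds when contexts react to the history. The lower bound uses a sequence written down beforehand.

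That work also sets a *best-of-both-worlds* goal: attain the smaller of the worst-case rate and the logarithmic rate, without knowing $\Delta$. This leads to three questions.

1. Can adaptive contexts increase the optimal gap-dependent regret, even with two actions?
2. Is the smaller of the two rates the right target?
3. Can the optimal regret be attained when the gap is unknown?

For linear classes the answers are yes, no and yes.

### 1.1 Overview of Results

**Setup.** In round $t\in[T]$ the learner sees a context $x_t=(x_t(1),\dots,x_t(A))$, consisting of $A\ge2$ vectors in the unit ball of $\mathbb R^d$. It chooses an action $a_t$ and observes a reward $r_t$. Given the past, $r_t$ has a fixed distribution determined by $(x_t,a_t)$, with 1-sub-Gaussian noise and mean $f_t(a_t)$, where

$$f_t(a)=\langle\theta^\star,x_t(a)\rangle,\qquad \|\theta^\star\|\le\sqrt d,\qquad |f_t(a)|\le1 .$$

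The regret is $\mathrm{Reg}_T=\sum_t\big(\max_af_t(a)-f_t(a_t)\big)$.

An *instance* consists of $\theta^\star$, the reward distributions and a rule for producing contexts. An *oblivious* rule fixes $x_1,\dots,x_T$ in advance. An *adaptive* rule chooses $x_t$ using past contexts, actions and rewards, and private randomness. Being part of the instance, either kind of rule may depend on $\theta^\star$.

The instance has *uniform gap* $\Delta\in(0,1]$ if, in every round, the mean of one action exceeds all others by at least $\Delta$. We write $\mathfrak M^{\rm obl}$ and $\mathfrak M^{\rm ada}$ for the minimax expected regret over oblivious and adaptive instances with uniform gap $\Delta$. Set $k=\min\{A,d\}$ and

$$\Psi=\min\Big\{k^{1/4}\sqrt{dT},\ \Big(\frac{kd^2T}{\Delta}\Big)^{1/3},\ \frac{d^2}{\Delta}\Big\}.$$

**Theorem (informal).** *For large $d$, $T\ge d^2$ and $\Delta\le1/25$, we have $\mathfrak M^{\rm ada}=\widetilde\Theta(\Psi)$. The upper bound needs no knowledge of $\Delta$.*

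For two actions the optimal rates are as follows.

| Horizon | Oblivious | Adaptive |
|---|---|---|
| $T\le d/\Delta^2$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
| $d/\Delta^2\le T\le d^4/\Delta^2$ | $d/\Delta$ | $(d^2T/\Delta)^{1/3}$ |
| $T\ge d^4/\Delta^2$ | $d/\Delta$ | $d^2/\Delta$ |

The last row shows that both scalings of Foster et al. are correct for the same class, each against its own adversary. The middle row lies below both of the familiar rates. At $T=d^3/\Delta^2$, both $\sqrt{dT}$ and the logarithmic rate equal $d^2/\Delta$, while the optimal regret is $d^{5/3}/\Delta$.

### 1.2 Additional Notation

The letters $c,C$ denote positive universal constants that may change from line to line. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(AdT)$. We write $\|v\|_V^2=v^\top Vv$, and $S^+$ for the pseudoinverse of $S$. Throughout,

$$\Lambda=2d\log(1+T)\ge d,\qquad \iota=\log(4AT).$$

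### 1.3 Organization

Section 2 presents the algorithm, its guarantee and the lower bound, followed by proof ideas and related work. Section 3 lists open problems. All proofs are in the appendices.

## 2 Contextual Bandits with Adaptive Contexts

### 2.1 The Algorithm

Optimistic algorithms for adaptive contexts use a confidence radius of about $\sqrt d$. Our algorithm, ScriptCB, uses a smaller radius $\sqrt b$. Such a radius can fail, but a short list of corrections to the estimate restores it. The algorithm competes with all such lists.

A *script* is a finite sequence $s$ of triples $(t,a,\pm)\in[T]\times[A]\times\{+,-\}$. It has prior weight $\nu(s)=\frac12(4AT)^{-|s|}$, and these weights sum to one. Each script maintains an estimate $\theta^s$. The estimate of the empty script is the ridge estimator, denoted $\hat\theta_t$.

**Algorithm 1 (ScriptCB).** Run phases $j=0,1,\dots$ until $T$ rounds have been played in total. At the start of phase $j$, discard all data, restart the clock, set $V_1=I$, and set every estimate to zero. The phase uses

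$$b=b_j=8\Lambda\,4^{-j},\qquad B=B_j=2^j\sqrt{kT\iota},\qquad \eta=\frac{B}{4kT}.$$

In round $t$ of the phase:

1. **Center.** Let $g_t=\arg\max_a\langle\hat\theta_t,x_t(a)\rangle$ be the greedy action. Set
$$\psi_t(a)=\tfrac12\big(x_t(a)-x_t(g_t)\big),\qquad \sigma_t(a)=\|\psi_t(a)\|_{V_t^{-1}},\qquad w_t(a)=\min\{1,\sqrt b\,\sigma_t(a)\}.$$

2. **Correct.** Each script executes, in order, its entries $(t,a,\pm)$ for the current $t$:
$$\theta^s\leftarrow\theta^s\pm\sqrt b\,V_t^{-1}\psi_t(a)/\sigma_t(a).$$
An entry with $\sigma_t(a)=0$ does nothing. The script then proposes
$$c_t^s=\arg\max_a\ \langle\theta^s,\psi_t(a)\rangle+\sqrt b\,\sigma_t(a).$$

3. **Choose a challenger.** In phase $0$, let $c_t$ be the proposal of the empty script. In later phases, draw $c_t$ from the distribution $p_t$ defined below.

4. **Play.** Draw a uniform sign $\epsilon_t$. Play $c_t$ if $\epsilon_t=1$ and $g_t$ otherwise. Set $y_t=\epsilon_tr_t$.

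5. **Update.** With $\psi_t=\psi_t(c_t)$, set $V_{t+1}=V_t+\psi_t\psi_t^\top$, and update every estimate by
$$\theta^s\leftarrow\theta^s+V_{t+1}^{-1}\psi_t\big(y_t-\langle\theta^s,\psi_t\rangle\big).$$

6. **Check the budget.** If $\sum_{u\le t}w_u(c_u)\ge B$, move to the next phase.

**The challenger distribution.** Give script $s$ the weight $\nu(s)\exp\big(\eta\sum_{u<t}Y_u(c_u^s)\big)$, and let $q_t(a)$ be the fraction of the total weight that proposes $a$. Let $\pi_t$ be the design of Lemma A.3 for the vectors $\psi_t(1),\dots,\psi_t(A)$. Define

$$p_t=(1-\eta k)q_t+\eta k\,\pi_t,\qquad S_t=\sum_ap_t(a)\psi_t(a)\psi_t(a)^\top,$$

$$K_t(a,a')=\psi_t(a)^\top S_t^+\psi_t(a'),\qquad Y_t(a)=K_t(a,c_t)\,y_t+2w_t(a).$$

Phase $j\ge1$ is reached only if $B_{j-1}\le T$. Hence $\eta k\le1/2$ whenever $p_t$ is used.

### 2.2 Gap-Dependent Guarantees

**Theorem 2.1 (Upper bound).** *On every adaptive instance with uniform gap $\Delta$, ScriptCB satisfies*

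$$\mathbb E[\mathrm{Reg}_T]\le C\log(2T)\,\min\Big\{(k\iota)^{1/4}\sqrt{\Lambda T},\ \Big(\frac{k\iota\Lambda^2T}{\Delta}\Big)^{1/3},\ \frac{\Lambda^2}{\Delta}\Big\}=\widetilde O(\Psi).$$

The algorithm takes only $d$, $A$ and $T$ as input. The guarantee is statistical: ScriptCB sums over all scripts and is not computationally efficient.

**Optimality.** The lower bound has two free parameters. The number $m$ counts the actions the learner must test in each context, and $b$ is the counterpart of the squared radius above.

**Theorem 2.2 (Lower bound).** *There are universal constants $c,C_0,d_0$ such that the following holds. Let $d\ge d_0$, $T\ge d^2$ and $\Delta\le1/25$. Suppose the real number $b$ and the integer $m$ satisfy*

$$C_0\log d\le b\le d-1,\qquad 1\le m\le\min\Big\{A-1,\ b^2,\ \frac{d-1}{C_0\log d}\Big\}.$$

*Then, already for standard Gaussian noise,*

$$\mathfrak M^{\rm ada}\ge c\,\min\Big\{\frac{db}{\Delta},\ \frac{mT\Delta}{b^2}\Big\}.$$

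**Corollary 2.1.** *For $d\ge d_0$, $T\ge d^2$, $\Delta\le1/25$ and every $A\ge2$, we have $\mathfrak M^{\rm ada}\ge c\,\Psi/\log^3d$.*

We note three features of the lower bound.

- Taking $m=1$ and $b=d-1$ gives $\mathfrak M^{\rm ada}\ge cd^2/\Delta$ for two actions and $T\ge d^4/\Delta^2$, with no logarithmic loss.
- For this choice the adversary needs little adaptivity. Apart from deciding when to stop, it chooses at most one feature vector using the history, and then repeats it.
- The theorem also holds under the stricter normalization $\|\theta^\star\|\le1$ when $\Delta\le c\sqrt{b/d}$. This covers the $d^2/\Delta$ bound for every gap below a small constant.

### 2.3 Oblivious Contexts

For comparison we record the oblivious rate. Its upper bound is a gap-dependent reading of the analysis of Auer (2002) and Chu et al. (2011).

**Proposition 2.1.** *For $T\ge d$, we have $\mathfrak M^{\rm obl}=\widetilde\Theta\big(\min\{\sqrt{dT},\,d/\Delta\}\big)$.*

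### 2.4 Discussion

#### 2.4.1 Proof Techniques

**Upper bound.** A correction made where the radius $\sqrt b$ fails decreases $\|\theta^s-\theta^\star\|_{V_t}^2$ by at least $b$. Noise increases this quantity by only $\widetilde O(d)$ in total. So some script of expected length $\widetilde O(d/b)$ is optimistic in every round.

Competing with this script costs about $\sqrt{kTd/b}$, and exploring at radius $\sqrt b$ costs about $db/\Delta$. Balancing the two gives the cube root.

Centering at the greedy action makes the second cost observable. A bonus is charged only when two different actions are compared, and one of those must be suboptimal. The budget rule can therefore tune $b$ without knowing $\Delta$.

**Lower bound.** The adversary repeatedly offers a safe action alongside risky actions with random Gaussian features. Occasionally it tilts one feature toward the whitened error of the posterior mean, which makes that action optimal.

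Given the history, the whitened error is itself standard Gaussian. The tilted context therefore has exactly the same distribution as an ordinary one, and old data cannot detect the tilt. The learner must test risky actions afresh, at a cost of order $1/\Delta$ each. It takes about $db$ tests to shrink the posterior enough to stop the adversary.

#### 2.4.2 Related Work

Gap-dependent bounds of order $d^2/\Delta$ go back to Dani et al. (2008) and Abbasi-Yadkori et al. (2011). A recent preprint (arXiv:2612.09742) shows that the quadratic dependence on $d$ is necessary when the number of actions is unrestricted. Theorem 2.2 needs only two. The same contrast between $d$ and $d^2$ appears in upper bounds for selective sampling against oblivious and adaptive sequences (Cesa-Bianchi et al., 2009; Dekel et al., 2012).

Without a gap, Foster and Rakhlin (2020) obtain regret $\widetilde O(\sqrt{AdT})$ against adaptive contexts, so adaptivity is free when $A=2$. Lattimore (2023) shows that adaptive covariates force wider confidence intervals in regression. That alone does not force regret, since a bandit algorithm need not use valid intervals.

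The closest work is Jin (2026), who studies gap-free minimax regret against the same kind of adversary. For $A=d$, Jin proves a lower bound of order $d^{3/4}\sqrt T$, which separates adaptive from oblivious contexts by $d^{1/4}$. The first term of $\Psi$ belongs to that gap-free problem, and we claim no priority for it or for the ingredients it requires. Our contribution is the gap-dependent part: the cube-root regime, the factor-$d$ separation with two actions, and adaptation to an unknown gap.

ScriptCB uses several known devices. Experts indexed by correction times follow Ben-David et al. (2009). They are aggregated as in Exp4 (Auer et al., 2002), with the linear estimator of Dani et al. (2007). Regression on randomized action differences follows Greenewald et al. (2017).

## 3 Discussion

For linear rewards, the optimal gap-dependent regret depends on whether contexts can react to the past. The eluder dimension does not record this distinction. Three questions remain.

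- Can the cube-root rate be attained in polynomial time, or with a regression oracle?
- Which parameter of a general value function class determines its price of adaptivity?
- What are the correct logarithmic factors? They matter when $A$ is exponential in a power of $d$.

## Appendix A: Technical Tools

In the first two lemmas, $\|v_t\|\le1$ and $V_t=\lambda I+\sum_{u<t}v_uv_u^\top$.

**Lemma A.1** (Abbasi-Yadkori et al., 2011, Lemmas 10 and 11). *If $\lambda\ge1/d$, then $\log\det(V_{T+1}/\lambda)\le\Lambda/2$ and $\sum_{t\le T}\min\{1,\|v_t\|^2_{V_t^{-1}}\}\le\Lambda$.*

**Lemma A.2** (ibid., Theorem 2). *Let $\lambda=1$, let $v_t$ be predictable, and let $y_t=\langle\theta^\star,v_t\rangle+\zeta_t$, where $\mathbb E[e^{\alpha\zeta_t}\mid\text{past}]\le e^{\alpha^2}$ for all $\alpha$. With probability at least $1-\delta$, the ridge estimator satisfies, for all $t$,*

$$\|\hat\theta_t-\theta^\star\|_{V_t}\le\|\theta^\star\|+\sqrt{2\log\det V_t+4\log(1/\delta)}.$$

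**Lemma A.3** (Kiefer–Wolfowitz; see Lattimore and Szepesvári, 2020, Theorem 21.1). *A finite set of vectors with $r$-dimensional span carries a distribution whose second-moment matrix $S$ has that span as its range and satisfies $v^\top S^+v\le r$ for every $v$ in the set.*

**Lemma A.4** (Bretagnolle–Huber; ibid., Theorem 14.2). *For any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.*

**Lemma A.5** (Hanson–Wright; see Vershynin, 2018, Theorem 6.2.1). *If $z\sim N(0,I_D)$, $0\preceq Q\preceq I$ and $0<\alpha\le1$, then $\mathbb P(|z^\top Qz-\operatorname{tr}Q|>\alpha D)\le2e^{-c\alpha^2D}$.*

## Appendix B: Proofs for Upper Bounds

### B.1 Preliminaries

Fix a phase and condition on the history before it. Sums over $t$ run over the rounds of this phase. Whether a round belongs to the phase is known before that round begins. Let $\mathbb E_t$ denote expectation given everything up to and including $x_t$. Define

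$$\mu_t(a)=\langle\theta^\star,\psi_t(a)\rangle\in[-1,1],\qquad \mu_t^\star=\max_a\mu_t(a),\qquad \bar\mu_t(a)=\mu_t(a)+2w_t(a).$$

The noise $\zeta_t=y_t-\mu_t(c_t)$ equals $\epsilon_t\big(f_t(c_t)+f_t(g_t)\big)/2$ plus $\epsilon_t$ times the reward noise. Hence $\mathbb E_t[e^{\alpha\zeta_t}\mid c_t]\le e^{\alpha^2}$. In particular, $\zeta_t$ has conditional mean zero and conditional variance at most $2$.

Let $N$ count the rounds with $c_t\ne g_t$, and let $W=\sum_tw_t(c_t)$. Since $w_t(g_t)=0$, the budget rule, Cauchy–Schwarz and Lemma A.1 give

$$W\le B+1,\qquad W^2\le b\Lambda N.\tag{1}$$

Let $R$ be the expected regret of the phase. When $c_t\neq g_t$, at least one of these actions is suboptimal, and it is played with probability $1/2$. Therefore

$$\mathbb EN\le\min\{T,\ 2R/\Delta\}.\tag{2}$$

### B.2 A Short Optimistic Script

Call a correction $(t,a,\pm)$ of an estimate $\theta$ *justified* if $\pm\langle\theta^\star-\theta,\psi_t(a)\rangle>\sqrt b\,\sigma_t(a)$.

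**Lemma B.1.** *Consider an estimate that starts at zero. In each round it receives justified corrections, chosen before $c_t$ is drawn, and then the update of Step 5. Let $G$ be the total number of corrections, and let $e_t=\langle\theta-\theta^\star,\psi_t\rangle$ be evaluated just before Step 5. Then*

$$b\,\mathbb EG+\tfrac12\,\mathbb E\sum_te_t^2\le3\Lambda.$$

**Proof.** We track the potential $\|\theta-\theta^\star\|^2_{V_t}$, which is initially at most $d\le\Lambda$. A justified correction changes it by

$$\pm2\sqrt b\,\langle\theta-\theta^\star,\psi_t(a)\rangle/\sigma_t(a)+b<-b.$$

In particular, only finitely many justified corrections can occur in a round.

Step 5 adds $V_{t+1}^{-1}\psi_t(\zeta_t-e_t)$ to $\theta$ and replaces $V_t$ by $V_{t+1}$. Put

$$h=\|\psi_t\|^2_{V_{t+1}^{-1}}=\frac{\sigma_t(c_t)^2}{1+\sigma_t(c_t)^2}\le\frac12.$$

The potential changes by

$$e_t^2+2e_t(\zeta_t-e_t)+h(\zeta_t-e_t)^2=-(1-h)e_t^2+2(1-h)e_t\zeta_t+h\zeta_t^2 .$$

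Given $c_t$, this has mean at most $-e_t^2/2+2\sigma_t(c_t)^2$. Sum over rounds, apply Lemma A.1, and use that the potential is nonnegative. ∎

Build a random script $s^\star$ by appending justified corrections in each round, according to a fixed rule, until none is available. Lemma B.1 gives $\mathbb E|s^\star|\le3\Lambda/b$. The proposal $c_t^\star$ of this script depends only on entries up to round $t$, so it is determined before $c_t$ is drawn.

When $s^\star$ makes its proposal, its estimate of each $\mu_t(a)$ is accurate to within $\sqrt b\,\sigma_t(a)$. Hence $\mu_t(c_t^\star)+2\sqrt b\,\sigma_t(c_t^\star)\ge\mu_t^\star$. We also have $\mu_t(c_t^\star)+2\ge\mu_t^\star$. Together these give

$$\bar\mu_t(c_t^\star)\ge\mu_t^\star.\tag{3}$$

**Lemma B.2.** *The quantity $\mathbb E\sum_t(\mu_t^\star-\mu_t(c_t))$ is at most $2\,\mathbb EW+2$ in phase $0$, and at most $2\,\mathbb EW+CB$ in every later phase.*

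**Proof.** *Phase 0.* By Lemmas A.1 and A.2, with probability at least $1-1/T$ we have

$$\|\hat\theta_t-\theta^\star\|_{V_t}\le\sqrt\Lambda+\sqrt{3\Lambda}\le\sqrt{b_0}$$

throughout the phase. On this event no correction is justified, so $c_t=c_t^\star$ and (3) applies. The complementary event contributes at most $2$.

*Later phases.* Lemma A.3 and the definition of $p_t$ give $K_t(a,a)\le1/\eta$. By Cauchy–Schwarz, $|K_t(a,a')|\le1/\eta$. Every $\psi_t(a)$ lies in the range of $S_t$, so

$$\mathbb E_tY_t(a)=\bar\mu_t(a),\qquad \mathbb E_tK_t(a,c_t)^2=K_t(a,a),\qquad \sum_ap_t(a)K_t(a,a)\le k .$$

Fix $a$ and abbreviate $K=K_t(a,c_t)$. Given $c_t$, the mean of $e^{\eta Y_t(a)}$ is at most $e^v$, where

$$v=\eta K\mu_t(c_t)+\eta^2K^2+2\eta w_t(a),\qquad |v|\le2\eta|K|+2\eta\le4.$$

On this range $e^v\le1+v+Cv^2$. It follows that

$$\mathbb E_te^{\eta Y_t(a)}\le1+\eta\bar\mu_t(a)+C\eta^2\big(K_t(a,a)+1\big).$$

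Let $\Phi_t$ be the total weight of all scripts before round $t$. Then $\Phi_1=1$ and $\Phi_{t+1}/\Phi_t=\sum_aq_t(a)e^{\eta Y_t(a)}$. We have $q_t\le2p_t$, $\|p_t-q_t\|_1\le2\eta k$ and $|\bar\mu_t|\le3$. Jensen's inequality therefore gives

$$\mathbb E_t\log(\Phi_{t+1}/\Phi_t)\le\eta\,\mathbb E_t\bar\mu_t(c_t)+C\eta^2k.$$

On every sample path, the final total weight is at least $\nu(s^\star)\exp\big(\eta\sum_tY_t(c_t^\star)\big)$. Since $c_t^\star$ is determined before $c_t$, we have $\mathbb E_tY_t(c_t^\star)=\bar\mu_t(c_t^\star)$. Taking logarithms and expectations yields

$$\mathbb E\sum_t\big(\bar\mu_t(c_t^\star)-\bar\mu_t(c_t)\big)\le\frac{\log2+3\iota\Lambda/b}{\eta}+C\eta kT\le CB.$$

The last step uses $\Lambda/b=4^j/8$ and $B^2=4^jkT\iota$. Now apply (3). ∎

### B.3 Proof of Theorem 2.1

**One phase.** Given $c_t$, the expected regret of round $t$ is

$$2\mu_t^\star-\mu_t(c_t)=2\big(\mu_t^\star-\mu_t(c_t)\big)+\mu_t(c_t).$$

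Let $e_t$ be the error of the ridge estimator in Lemma B.1. Since $g_t$ is greedy, $\langle\hat\theta_t,\psi_t\rangle\le0$, and so $\mu_t(c_t)\le|e_t|$. Also $e_t=0$ when $c_t=g_t$. Cauchy–Schwarz and Lemma B.1 give

$$R\le2\,\mathbb E\sum_t\big(\mu_t^\star-\mu_t(c_t)\big)+\sqrt{6\Lambda\,\mathbb EN}.\tag{4}$$

Write $R_j$ for $R$ in phase $j$, and define

$$M(b)=\min\{\sqrt{b\Lambda T},\ b\Lambda/\Delta\},\qquad U_j=\min\{B_j,M(b_j)\}+M(1).$$

By (2), the last term of (4) is at most $\sqrt{6\Lambda T}$, and also at most $R_j/2+6\Lambda/\Delta$. With (1) and Lemma B.2, this gives

$$R_j\le C\big(B_j+M(1)\big)\qquad\text{for all }j\ge0.\tag{5}$$

In phase $0$ we may instead use $\mathbb EW\le\sqrt{b_0\Lambda\,\mathbb EN}$. The same argument then gives $R_0\le CM(b_0)$. Hence $R_0\le CU_0$.

**Exhausting a budget.** Let $P_j$ be the conditional probability that phase $j$ reaches $W\ge B_j$. We claim that

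$$B_jP_j\le CU_j.\tag{6}$$

This is immediate if $B_j\le M(1)$. Otherwise (5) gives $R_j\le CB_j$. Then (1), (2) and Markov's inequality yield

$$B_jP_j\le\frac{b_j\Lambda\,\mathbb EN}{B_j}\le\frac{Cb_j\Lambda}{\Delta}.$$

Moreover $B_jP_j\le B_j$, and (1) shows that $P_j=0$ unless $B_j\le\sqrt{b_j\Lambda T}$. These three facts prove (6).

**Summing the phases.** The bounds (5) and (6) hold for every preceding history. Phase $j+1$ is played only if phase $j$ exhausts its budget, so it contributes at most $CU_j$ to the expected regret. At most $C\log(2T)$ phases can occur. Hence

$$\mathbb E[\mathrm{Reg}_T]\le C\log(2T)\max_jU_j .$$

The product $B_j^2b_j=8\Lambda kT\iota$ does not depend on $j$. Bounding a minimum by a weighted geometric mean gives

$$\min\{B_j,M(b_j)\}\le\min\Big\{(B_j^2b_j\Lambda T)^{1/4},\ (B_j^2b_j\Lambda/\Delta)^{1/3},\ b_0\Lambda/\Delta\Big\}.$$

Up to constants, these are the three terms of the theorem. Finally, $M(1)$ is at most each of $\sqrt{\Lambda T}$, $(\Lambda^2T/\Delta)^{1/3}$ and $\Lambda/\Delta$, so it is absorbed. ∎

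## Appendix C: Proofs for Lower Bounds

We construct a random instance whose distribution does not depend on the learner. It then suffices to treat deterministic learners. We first analyze an ideal process that may violate the norm and gap constraints, extending the learner arbitrarily to such contexts. Section C.3 turns this process into a valid instance.

### C.1 Construction

Let $D=d-1$, and set

$$\rho=\sqrt{\frac b{2D}},\qquad \kappa=\frac{24\Delta}{\rho D},\qquad L=\Big\lceil\frac{Db}m\Big\rceil,\qquad q=\frac D{8bL},\qquad n=\min\Big\{\Big\lfloor\frac TL\Big\rfloor,\Big\lceil\frac m{q\Delta^2}\Big\rceil\Big\}.$$

These choices satisfy

$$\kappa^2=\frac{1152\Delta^2}{bD},\qquad L\le d^2\le T,\qquad \frac m{16b^2}\le q\le\frac18,\qquad qn\le\frac{2m}{\Delta^2}.\tag{7}$$

Draw $\vartheta\sim N(0,I_D)$ and let $\theta^\star=(1,\vartheta/2)$. There are $L$ blocks of $n$ rounds, and the context is constant within each block. Relabel the actions $0,\dots,A-1$.

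- The *safe* action $0$ has feature $0$.
- Each *risky* action $a\in[m]$ has feature $(-2\Delta,2\kappa z_a)$, and hence mean $-2\Delta+\kappa\langle z_a,\vartheta\rangle$.
- Every other action has feature $(-2\Delta,0)$.

Each block has a hidden index $J\in\{0,\dots,m\}$. Let $\mathcal G_i$ be generated by the contexts, actions, rewards and hidden indices of the blocks before block $i$. We show below that the law of $\vartheta$ given $\mathcal G_i$ is a Gaussian $N(\bar\vartheta_i,\Sigma_i)$.

In block $i$, let $v=\Sigma_i^{-1/2}(\vartheta-\bar\vartheta_i)$. Independently, set $J=0$ with probability $1-q$, and otherwise draw $J$ uniformly from $[m]$. Draw independent $\gamma_1,\dots,\gamma_m\sim N(0,I_D)$, and put

$$z_a=\gamma_a\quad(a\ne J),\qquad z_J=\rho v+\sqrt{1-\rho^2}\,\gamma_J\quad\text{if }J\ne0.$$

We call the block *planted* if $J\neq0$.

Given the hidden indices, every observation is an affine function of $\vartheta$ plus independent Gaussian noise, with coefficients determined by earlier observations. So the posterior remains Gaussian, and it can be computed without knowing the learner's algorithm. If $N_a$ counts the plays of $a$ in block $i$, then $\Sigma_1=I$ and

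$$\Sigma_{i+1}^{-1}=(1-\rho^2)^{-\mathbb 1\{J\ne0\}}\,\Sigma_i^{-1}+\kappa^2\sum_{a\in[m]}N_az_az_a^\top .\tag{8}$$

In particular, $\Sigma_i\preceq I$.

### C.2 Basic Technical Results

Fix block $i$. Let $u=v$ if $J=0$, and let $u=\sqrt{1-\rho^2}\,v-\rho\gamma_J$ otherwise. Define

$$\vartheta^0=\bar\vartheta_i+\Sigma_i^{1/2}u,\qquad \vartheta^j=\bar\vartheta_i+\Sigma_i^{1/2}\big(\sqrt{1-\rho^2}\,u+\rho z_j\big)\quad(j\in[m]).$$

**Lemma C.1.** *The vectors $u,z_1,\dots,z_m$ are independent standard Gaussians, jointly independent of $(\mathcal G_i,J)$. Moreover $\vartheta=\vartheta^J$, and each $\vartheta^j$ has marginal law $N(0,I_D)$.*

**Proof.** Given $(\mathcal G_i,J)$, the vectors $v,\gamma_1,\dots,\gamma_m$ are independent standard Gaussians. The map taking them to $u,z_1,\dots,z_m$ is orthogonal, and inverting it gives $\vartheta=\vartheta^J$. Given $\mathcal G_i$, each $\vartheta^j$ has the posterior law, so its marginal law is the prior. ∎

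Call a play of a risky action other than $J$ *wasted*. Call block $i$ *live* if both of the following hold.

- Fewer than $D/b$ earlier blocks were planted.
- The sum of $\kappa^2\|z_a\|^2$ over all earlier wasted plays is at most $D/4$.

This event is $\mathcal G_i$-measurable, and the live blocks form an initial segment.

**Lemma C.2.** *If block $i$ is live, then $D/6\le\operatorname{tr}\Sigma_i^{1/2}\le D$.*

**Proof.** The upper bound follows from $\Sigma_i\preceq I$. Since $\rho^2\le1/2$, we have $(1-\rho^2)^{-D/b}\le e^{2\rho^2D/b}=e$. Iterating (8) gives

$$\Sigma_i^{-1}\preceq e\,(I+Q+Q').$$

Here $Q$ collects the wasted plays and has trace at most $D/4$. The matrix $Q'$ collects the plays of planted actions and has rank at most $D/b\le D/4$.

At most $D/4$ eigenvalues of $Q$ exceed $1$. Intersect the span of its remaining eigenvectors with $\ker Q'$. This subspace has dimension at least $D/2$, and the quadratic form of $\Sigma_i^{-1}$ is at most $2e<9$ on its unit vectors. Hence at least $D/2$ eigenvalues of $\Sigma_i^{1/2}$ are at least $1/3$. ∎

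Write $\delta_a(j)=\kappa\langle z_a,\vartheta^j\rangle$. Call block $i$ *typical* if, for all $a\in[m]$ and $j\in\{0,\dots,m\}$:

- **(T1)** The vectors $u$, $z_a$ and $\vartheta^j$ have squared norm at most $2D$.
- **(T2)** If $j\ne a$, then $|\delta_a(j)|\le\Delta$ and $|\delta_a(j)-\delta_a(0)|\le\Delta/\sqrt m$.
- **(T3)** $|\delta_a(a)-\kappa\rho\operatorname{tr}\Sigma_i^{1/2}|\le\Delta$.

This event is determined by $(\mathcal G_i,u,z_1,\dots,z_m)$. Let $\mathcal T$ be the event that all blocks are typical.

**Lemma C.3.** *For large enough $C_0$, we have $\mathbb P(\mathcal T^c)\le d^{-3}$.*

**Proof.** By Lemmas C.1 and A.5, each condition in (T1) fails with probability at most $2e^{-cD}$.

Put $\vartheta'=\bar\vartheta_i+\sqrt{1-\rho^2}\,\Sigma_i^{1/2}u$. For $j\ne a$, the three vectors $\vartheta^j$, $\vartheta^j-\vartheta^0$ and $\vartheta'$ are independent of $z_a$. Since $1-\sqrt{1-\rho^2}\le\rho$, under (T1) their norms are at most $\sqrt{2D}$, $2\rho\sqrt{2D}$ and $2\sqrt{2D}$, respectively.

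For any vector $h$ independent of $z_a$,

$$\mathbb P\big(|\langle z_a,h\rangle|>\alpha,\ \|h\|\le r\big)\le2e^{-\alpha^2/(2r^2)}.$$

So, on (T1), the two conditions in (T2) fail with probability at most $2e^{-cb}$ and $2e^{-cD/m}$.

For (T3), write

$$\delta_a(a)=\kappa\langle z_a,\vartheta'\rangle+\kappa\rho\,z_a^\top\Sigma_i^{1/2}z_a .$$

On (T1), the first term exceeds $\Delta/2$ in absolute value with probability at most $2e^{-cb}$. The second term is within $\Delta/2$ of $\kappa\rho\operatorname{tr}\Sigma_i^{1/2}$ unless the quadratic form deviates from its mean by more than $D/48$. By Lemma A.5, this has probability at most $2e^{-cD}$.

There are at most $Cd^4$ conditions over all blocks. Each of $b$, $D/m$ and $D$ is at least $C_0\log d$, so a union bound completes the proof. ∎

In a live, typical block, Lemma C.2 gives $\delta_a(a)\in[3\Delta,25\Delta]$. The planted action, if there is one, therefore has mean in $[\Delta,23\Delta]$. All other risky actions have mean in $[-3\Delta,-\Delta]$. Thus action $J$ is optimal with gap at least $\Delta$, and the regret of the block is at least

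$$X_i=\Delta\cdot\#\{t\text{ in block }i:\ a_t\ne J\}.$$

**Lemma C.4.** *If block $i$ is live and typical, then $\mathbb E[X_i\mid\mathcal G_i,u,z_1,\dots,z_m]\ge c\,qn\Delta$.*

**Proof.** The conditioning fixes the learner's history and the current context. By Lemma C.1, it does not change the law of $J$.

Let $P_j$ be the conditional law of the block given $J=j$, and let $S=\mathbb E_{P_0}\sum_{a\in[m]}N_a$. The chain rule for Gaussian rewards, together with (T2) and $|\delta_j(j)-\delta_j(0)|\le26\Delta$, gives

$$\mathrm{KL}(P_0\|P_j)=\frac12\sum_a\mathbb E_{P_0}[N_a]\,\big(\delta_a(j)-\delta_a(0)\big)^2\le\frac{\Delta^2}2\Big(26^2\,\mathbb E_{P_0}N_j+\frac Sm\Big).$$

The average of these divergences over $j\in[m]$ is at most $339\Delta^2S/m$. Markov's inequality gives $P_0(N_j\ge n/2)\le2S/n$. By Lemma A.4 and convexity,

$$\frac1m\sum_{j\in[m]}P_j(N_j<n/2)\ge\frac12e^{-339\Delta^2S/m}-\frac{2S}n .$$

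When $J=0$, the mean of $X_i$ is at least $\Delta S$. When $J=j\neq0$ and $N_j<n/2$, we have $X_i\ge n\Delta/2$. The conditional mean of $X_i$ is therefore at least

$$(1-2q)\Delta S+\frac{qn\Delta}4\,e^{-339\Delta^2S/m}.$$

If $S\le m/(339\Delta^2)$, the second term suffices. Otherwise (7) gives $S\ge qn/678$, and the first term suffices. ∎

### C.3 Proof of Theorem 2.2

**A valid instance.** The *idle context* gives the safe action feature $0$ and every other action feature $(-2\Delta,0)$.

If $\|\vartheta\|^2>2D$, replace $\vartheta$ by $0$ and show the idle context throughout. Otherwise, follow the ideal process until a block would fail to be live or typical. The adversary can check both conditions before showing that block's context. From then on, and in any rounds left after block $L$, show the idle context.

We now have $\|\theta^\star\|^2\le1+D/2\le d$. Every feature has squared norm at most

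$$4\Delta^2+8\kappa^2D=(4+9216/b)\Delta^2\le1.$$

Every mean has absolute value at most $23\Delta\le1$, and every context has gap at least $\Delta$. So each value of $\vartheta$ defines a valid adaptive instance.

Couple this instance with the ideal process. Its regret is always nonnegative, and on $\mathcal T$ it is at least $X=\sum_{i\text{ live}}X_i$. It remains to bound $\mathbb E[X\mathbb 1_{\mathcal T}]$ from below.

**Case 1: block $L$ is live with probability at least $1/2$.** Then every block is live and typical with probability at least $1/2-d^{-3}$. Since $X\le Ln\Delta$, Lemmas C.3 and C.4 give

$$\mathbb E[X\mathbb 1_{\mathcal T}]\ge Ln\Delta\,(cq-d^{-3}).$$

By (7), $q\ge1/(16d^2)$. For large $d$, the right side is therefore at least $cLqn\Delta$. The definition of $n$ now gives

$$Lqn\Delta\ge\min\Big\{\frac{qT\Delta}2,\ \frac{Lm}\Delta\Big\}\ge\min\Big\{\frac{mT\Delta}{32b^2},\ \frac{Db}\Delta\Big\}.$$

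**Case 2: block $L$ is live with probability less than $1/2$.** The expected number of planted blocks is $qL=D/(8b)$. So this number reaches $D/b$ with probability at most $1/8$.

Hence, with probability at least $1/4$, the event $\mathcal T$ holds, fewer than $D/b$ blocks are planted, and some block is not live. The first such block must violate the condition on wasted plays. By (T1), the live blocks then contain more than $1/(8\kappa^2)$ wasted plays. On this event,

$$X\ge\frac{\Delta}{8\kappa^2}=\frac{Db}{9216\Delta}.$$

In both cases the claimed bound follows. ∎

**Unit-ball normalization.** The same means are obtained from $\theta^\star=\big(1/2,\ \vartheta/(2\sqrt D)\big)$ by doubling the first coordinate of every feature and multiplying the others by $\sqrt D$. Then $\|\theta^\star\|\le1$, and the features stay in the unit ball when $\Delta\le c\sqrt{b/d}$.

### C.4 Proof of Corollary 2.1

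Let $\Delta_1=\max\{\Delta,\ \frac1{25}k^{1/4}\sqrt{d/T}\}$. This is at most $1/25$, and an instance with gap $\Delta_1$ also has gap $\Delta$. Put $\beta=(kT\Delta_1^2/d)^{1/3}$, so that $\beta\ge c\sqrt k$. We apply Theorem 2.2 with gap $\Delta_1$ and

$$m=\min\Big\{A-1,\ \Big\lfloor\frac{D}{C_0\log d}\Big\rfloor\Big\},\qquad b=\min\big\{D,\ \max\{\beta,\sqrt k,C_0\log d\}\big\}.$$

For large $d$ we have $ck/\log d\le m\le k\le b^2$ and $\min\{D,\beta\}\le b\le C\beta\log d$. Also

$$\frac{d\beta}{\Delta_1}=\frac{kT\Delta_1}{\beta^2}=\Big(\frac{kd^2T}{\Delta_1}\Big)^{1/3}.$$

Hence

$$\mathfrak M^{\rm ada}\ge\frac c{\log^3d}\,\min\Big\{\Big(\frac{kd^2T}{\Delta_1}\Big)^{1/3},\ \frac{d^2}{\Delta_1}\Big\}.$$

If $\Delta_1=\Delta$, this minimum is at least $\Psi$. Otherwise, both of its terms are at least $k^{1/4}\sqrt{dT}\ge\Psi$. ∎

## Appendix D: Proof of Proposition 2.1

**Upper bound.** We use the layered elimination scheme of Auer (2002) and Chu et al. (2011). There are levels $\ell=1,\dots,H$, where $H=\lceil\log_2(2T)\rceil$. Each level keeps a ridge estimator and a design matrix $V^\ell$, with regularization $1/d$, built only from the rounds assigned to it. Let $\alpha=1+\sqrt{2\log(2AHT^2)}$.

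Each round starts at level $1$ with all actions. At level $\ell$:

- If a surviving action has $\alpha\|x_t(a)\|_{(V^\ell)^{-1}}>2^{-\ell}$, play the first such action and assign the round to level $\ell$.
- Otherwise, keep the actions whose estimates are within $2^{1-\ell}$ of the best surviving estimate, and go to the next level.

After level $H$, play any survivor.

Because the contexts are fixed, the rounds and actions assigned to level $\ell$ are determined by the rewards of lower levels. Conditionally on those rewards, the noises at level $\ell$ are independent. The ridge bias at $x$ is at most $\|x\|_{(V^\ell)^{-1}}$. A union bound shows that, with probability at least $1-1/T$, every estimate has error at most $\alpha\|x_t(a)\|_{(V^\ell)^{-1}}$.

On this event the optimal action always survives, and a round at level $\ell$ has regret at most $2^{3-\ell}$. That regret is zero when $2^{3-\ell}<\Delta$. By Lemma A.1, level $\ell$ receives at most $4^\ell\alpha^2\Lambda$ rounds. Unassigned rounds and the failure event contribute $O(1)$ in total. Therefore

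$$\mathbb E[\mathrm{Reg}_T]\le C+\sum_{\ell:\,2^{3-\ell}\ge\Delta}2^{3-\ell}\min\{T,\,4^\ell\alpha^2\Lambda\}=\widetilde O\big(\min\{\sqrt{dT},\,d/\Delta\}\big).$$

**Lower bound.** Let $\Delta_1=\max\{\Delta,\sqrt{d/T}\}$. Draw $\theta^\star$ uniformly from $\{\pm\Delta_1\}^d$, and use Gaussian noise. For each $i\in[d]$ in turn, show the context $(e_i,-e_i,0,\dots,0)$ for $\lfloor\Delta_1^{-2}\rfloor$ rounds. Repeat the last context in any remaining rounds.

Flipping $\theta_i^\star$ changes the optimal action in the $i$th group of rounds. It changes the law of the interaction up to the end of that group by a KL divergence of at most $2$. By Lemma A.4, each group has average expected regret at least $c/\Delta_1$. The total is at least $cd/\Delta_1=c\min\{\sqrt{dT},d/\Delta\}$. ∎
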